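# Posterior normality in coloured graphical Gaussian models of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations to the posterior distribution of a precision matrix usually require the model to be small relative to the sample size $n$. We show that, for linear functionals under the coloured $G$-Wishart prior, no such condition is needed if the normal law is given the posterior mean and covariance. Let $\delta$ be the shape parameter of the prior and let $m=n+\delta-2>0$. For every coloured graph and every data set, the joint posterior of any $k$ linear functionals is within $6k^{3/4}/\sqrt m$ of this normal law in total variation. The condition $k^{3/2}=o(m)$ is sharp in the worst case. For simultaneous intervals for $N$ functionals, the error is $O((\log^9(2N)/m)^{1/8})$. We also approximate the ratio of the posterior normalizing constants of neighbouring coloured models, when the added constraints are not too far in the posterior tails. The main tool is an analogue of Prékopa's theorem: self-concordance of the negative logarithm of a density is preserved by marginalization. The results describe the shape of the posterior and do not assert frequentist coverage.

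## 1. Introduction

Coloured graphical Gaussian models of RCON type, introduced by Højsgaard and Lauritzen [2008], restrict a $p\times p$ precision matrix $K$ by setting some entries to zero and requiring others to be equal. Their conjugate prior is the coloured $G$-Wishart distribution of Massam, Li and Gao [2018]. Its normalizing constant is explicit for special classes of coloured graphs, such as those of Chojecki et al. [2026]. In general, not even the posterior density of a single entry of $K$ is available in a usable closed form.

Li, Gao and Massam [2016] approach large models by fitting a small coloured model around each vertex and combining the local posterior means. Their analysis rests on a normal approximation to each local posterior, obtained by the method of Ghosal [2000]. With bounded eigenvalues and bounded colour classes, it requires $p^{13}(\log p)^2/\sqrt n\to0$. A power of $\log p$ replaces the power of $p$ when the local models have boundedly many parameters. This leaves a basic question about the object that the local models are meant to replace. What does the *global* posterior of a local group of parameters look like when the model is much larger than the sample?

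The approximation theorems known to us do not answer this question, because they restrict the size of the whole model. Spokoiny [2022] and Katsevich [2023] give general results in growing dimension, the latter under $d^2=o(n)$ for regular models with $d$ parameters. Sarkar et al. [2023] treat covariance and precision matrices, including $G$-Wishart priors, under growth conditions on the dimension. Gao and Zhou [2016] consider a single functional of an unrestricted precision matrix and still require at least $p^2=o(n)$. For the Wishart distribution itself, the threshold for joint normality is $p^3=o(n)$ [Jiang and Li, 2015; Bubeck et al., 2016].

A Bernstein–von Mises theorem makes two assertions: that the posterior is nearly normal, and that its mean and covariance agree with those of efficient frequentist inference. The second can fail in large models. We prove that the first holds for linear functionals in coloured models of every size. For fixed $\delta$, our results are as follows.

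- Any $k=o(n^{2/3})$ linear functionals of $K$ are jointly asymptotically normal in total variation, and the exponent $2/3$ cannot be increased.
- All the entries of $K$ are jointly asymptotically normal on rectangles as soon as $\log^9p=o(n)$.
- For fixed $k$, the density approximation has vanishing relative error up to $o(n^{1/6})$ standard deviations from the mean. This gives a formula for ratios of posterior normalizing constants.

In each case the normal law has the exact posterior mean and covariance. There are no assumptions on the graph, its degrees, its colour classes or the eigenvalues of the true precision matrix. The bounds hold for every data set, so the model need not be correctly specified.

The joint posterior may be far from normal, so we cannot approximate it first and integrate afterwards. We look instead for a property that survives exact integration. The negative log posterior is self-concordant in the sense of Nesterov and Nemirovskii [1994], with a constant of order $n^{-1/2}$. We show that integrating out any number of variables does not increase this constant. A tensor version of the argument controls the Frobenius norm of the third derivative, and this gives the sharp exponent.

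It is classical that marginalization preserves log-concavity [Prékopa, 1973] and that partial minimization preserves self-concordance. Bubeck and Eldan [2019] derive self-concordance of log-Laplace transforms from log-concavity, with an absolute constant. We have not seen the marginalization theorem below stated elsewhere. Its proof uses a parabolic maximum principle, in the tradition of Korevaar [1983], and examines the third derivative in an extremal direction, as Hildebrand [2014] does for the canonical barrier. Our use of the logarithmic Sobolev inequality for posterior approximation follows Dehaene [2019] and Kasprzak, Giordano and Broderick [2022]. For rectangles we combine the smoothing method of Chernozhukov, Chetverikov and Kato [2017] with stochastic localization [Eldan, 2013], which Eldan, Mikulincer and Zhai [2020] used to prove central limit theorems.

Section 2 fixes the notation and Section 3 states the marginalization theorem. Sections 4, 5 and 6 treat a fixed number, a growing number and a very large number of functionals. Section 7 gives two examples that mark the limits of the results. The proofs of the theorems are in the Appendix.

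## 2. Preliminaries

### 2.1 Coloured graphical models

A coloured graph $\mathcal G$ is an undirected graph on $p$ vertices, with a partition of its vertices and a partition of its edges into colour classes. Let $L$ be the space of symmetric $p\times p$ matrices that vanish at the missing edges and are constant on each class. Its dimension $d$ is the number of classes. We use the common values $\theta_1,\dots,\theta_d$ as coordinates, and write $P_{\mathcal G}$ for the positive definite matrices in $L$.

For positive definite $D$, the coloured $G$-Wishart prior has normalizing constant
$$I_{\mathcal G}(\delta,D)=\int_{P_{\mathcal G}}|K|^{(\delta-2)/2}e^{-\operatorname{tr}(KD)/2}\,d\theta .$$
Given observations $X_1,\dots,X_n$, modelled as independent $\mathcal N(0,K^{-1})$ vectors, put
$$m=n+\delta-2,\qquad D_n=D+\sum_{j=1}^nX_jX_j^t .$$
We assume $m>0$. The posterior $\Pi$ has density proportional to $e^{-U_n}$ on $P_{\mathcal G}$, where
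$$U_n(K)=-\frac m2\log|K|+\frac12\operatorname{tr}(KD_n).$$

Let $Y=(Y_1,\dots,Y_k)$ be linearly independent linear functionals on $L$. For example, they may be the free entries in one row of $K$, or differences between colour classes. We write $\Pi_Y$ for the posterior law of $Y$, and $f_Y$, $\mu_Y$ and $C_Y$ for its density, mean and covariance.

### 2.2 Self-concordance and marginal potentials

For a symmetric tensor $T$ of order three, let
$$\|T\|=\max_{|h|=1}T[h,h,h],\qquad \|T\|_F^2=\sum_{a,b,c}T_{abc}^2 .$$
Banach's polarization theorem states that $|T[h_1,h_2,h_3]|\le\|T\|\,|h_1||h_2||h_3|$. If $T$ and $A$ are symmetric tensors on $\mathbb R^d$ and $\mathbb R^r$, their Kronecker product acts on $d\times r$ matrices by
$$(T\otimes A)[P,P,P]=\sum T_{abc}A_{ijl}P_{ai}P_{bj}P_{cl}.$$
Its norm is taken over matrices of Frobenius norm one, and $\|T\otimes A\|=\|A\otimes T\|$. For $T$ on $\mathbb R^k$, the choice $P=I_k$ gives
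$$\|T\|_F^2\le k^{3/2}\,\|T\otimes T\|. \tag{1}$$

We call a function $U$ on an open convex set $\Omega\subset\mathbb R^d$ *admissible* if it is $C^3$, its Hessian $U''$ is positive definite, it tends to infinity at every boundary point of $\Omega$, and $e^{-U}$ is integrable. We set $U=\infty$ outside $\Omega$.

Let $T_U(x)$ be the tensor $U'''(x)$ written in a basis that is orthonormal for $U''(x)$. We say that $U$ is *$\gamma$-self-concordant* if $\|T_U(x)\|\le\gamma$ for all $x$. The usual definition has $\gamma=2$. More generally, $U$ has *property $S(A,c)$* if, for all $x\in\Omega$ and all $h_1,\dots,h_r\in\mathbb R^d$,
$$\sum_{i,j,l}A_{ijl}\,U'''(x)[h_i,h_j,h_l]\le c\Big(\sum_iU''(x)[h_i,h_i]\Big)^{3/2}. \tag{2}$$
This says that $\|T_U(x)\otimes A\|\le c$ for all $x$. The property is invariant under affine changes of coordinates, and it is preserved when a convex quadratic is added to $U$.

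A vector $u$ is a *unit* of $A$ if the matrix $(\sum_iu_iA_{ijl})_{j,l}$ is the identity. In that case, taking $h_i=u_ih$ shows that $S(A,c)$ implies $c|u|$-self-concordance.

For $x=(t,y)\in\mathbb R^k\times\mathbb R^{d-k}$, the *marginal potential* is
$$W(t)=-\log\int e^{-U(t,y)}\,dy,$$
defined on the projection $\Omega'$ of $\Omega$.

These quantities are easy to bound for the posterior. Let $E_1,\dots,E_d$ be a basis of $K^{-1/2}LK^{-1/2}$ that is orthonormal for the trace inner product. The matrices $\sqrt{2/m}\,K^{1/2}E_aK^{1/2}$ are orthonormal for $U_n''(K)$, and differentiation gives
$$T_{U_n}(K)_{abc}=-\gamma_m\operatorname{tr}(E_aE_bE_c),\qquad \gamma_m=\sqrt{8/m}. \tag{3}$$
Since $|\operatorname{tr}B^3|\le(\operatorname{tr}B^2)^{3/2}$ for symmetric $B$, the admissible function $U_n$ is $\gamma_m$-self-concordant.

## 3. Self-concordance of the marginal posterior

Our first result is not specific to Gaussian models.

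**Theorem 3.1.** *Let $U$ be admissible and have property $S(A,c)$, where $A$ has a unit $u$ and $0<c|u|\le2$. Then every marginal potential $W$ is $C^2$ with a locally Lipschitz Hessian, and it satisfies (2) almost everywhere, with the same $A$ and $c$. If $W$ is $C^3$, the inequality holds everywhere.*

*In particular, the inequality defining $\gamma$-self-concordance is preserved by marginalization whenever $\gamma\le2$.*

The last sentence is the case $r=1$, $A=1$. Section 7 shows that the restriction $\gamma\le2$ cannot be relaxed. For the posterior we obtain two bounds in which neither $p$ nor $d$ appears.

**Theorem 3.2.** *Let $m>6$. For every coloured graph, every data set and every $Y$, the function $W=-\log f_Y$ is admissible. At every point of its domain,*
$$\|T_W\|\le\sqrt{\frac8m},\qquad \|T_W\|_F^2\le\frac{8k^{3/2}}{(\sqrt m-2)^2}.$$

**Remark 3.1.** The first bound alone would give $\|T_W\|_F^2\le8k^2/m$. The improvement to $k^{3/2}$ is the reason for allowing a general tensor $A$ in Theorem 3.1.

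## 4. The marginal posterior when $k$ is fixed and $n\to\infty$

Let $\phi(\cdot\,;\mu,C)$ denote the density of $\mathcal N(\mu,C)$.

**Theorem 4.1.** *There is a constant $B_k$, depending only on $k$, with the following property. Let $t\in\mathbb R^k$ and $z=C_Y^{-1/2}(t-\mu_Y)$. If $\sqrt m\ge B_k(1+|z|)$, then*
$$\Big|\log\frac{f_Y(t)}{\phi(t;\mu_Y,C_Y)}\Big|\le B_k\frac{1+|z|^3}{\sqrt m}.$$

**Remark 4.1.** Suppose that $\mathcal G'$ is obtained from $\mathcal G$ by $k$ moves, each of which deletes an edge class or merges two classes of the same kind. Then $P_{\mathcal G'}=P_{\mathcal G}\cap\{Y=0\}$, where each $Y_j$ has the form $\theta_a$ or $\theta_a-\theta_b$. The change of coordinates from $\theta$ to $Y$ and the remaining $\theta_a$ has Jacobian one in absolute value. Hence $f_Y(0)$ is the ratio of the two posterior normalizing constants. With $z=C_Y^{-1/2}\mu_Y$, and provided that $\sqrt m\ge B_k(1+|z|)$, we get
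$$\Big|\log\frac{I_{\mathcal G'}(\delta+n,D_n)}{I_{\mathcal G}(\delta+n,D_n)}+\frac12\log|2\pi C_Y|+\frac{|z|^2}2\Big|\le B_k\frac{1+|z|^3}{\sqrt m}.$$
This ratio is the part of the Bayes factor that depends on the data. In the stated range, two posterior moments determine it up to an error that is uniform over all coloured graphs.

## 5. The marginal posterior under the double asymptotic regime $k\to\infty$ and $n\to\infty$

We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

**Theorem 5.1.** *For every coloured graph, every data set and every $Y$,*
$$d_{TV}\big(\Pi_Y,\mathcal N(\mu_Y,C_Y)\big)\le\frac{6k^{3/4}}{\sqrt m}.$$
*If $m\ge32k^{3/2}$, then also*
$$\mathrm{KL}\big(\Pi_Y\,\|\,\mathcal N(\mu_Y,C_Y)\big)\le\frac{12k^{3/2}}m .$$

Let $\Delta(k,m)$ be the supremum of this total variation distance over all coloured graphs, all $D_n$ and all choices of $k$ functionals. Known results for the Wishart distribution supply the converse.

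**Theorem 5.2.** *Along any sequence of pairs of positive integers $(k,m)$, we have $\Delta(k,m)\to0$ if and only if $k^{3/2}/m\to0$.*

**Remark 5.1.** The worst-case threshold for $k$ functionals in an arbitrarily large model is therefore that of a saturated model with $k$ parameters in total. Nuisance parameters do not change it.

**Remark 5.2.** Under the global posterior, the row of $K$ at a vertex of degree $o(n^{2/3})$ is asymptotically normal, whatever the rest of the graph. The theorem also applies with $k=d$, and hence to the whole posterior of each local model of Li, Gao and Massam [2016]. For a local model on $p_i$ vertices it requires only $p_i^3=o(n)$. Their approximation has a frequentist centre and covariance, so ours does not replace their consistency theorem.

## 6. The posterior of rectangles when the number of functionals is very large

Theorem 5.2 rules out a general total variation approximation for all the entries of a large matrix. Simultaneous credible intervals involve only rectangles, and for these the dependence on the number of functionals is logarithmic.

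**Theorem 6.1.** *There is an absolute constant $B$ with the following property. Let $Y=(Y_1,\dots,Y_N)$ be any nonzero linear functionals on $L$, not necessarily linearly independent, and let $Z\sim\mathcal N(\mu_Y,C_Y)$. For every coloured graph and every data set,*
$$\sup_R\big|\Pi(Y\in R)-P(Z\in R)\big|\le B\Big(\frac{\log^9(2N)}m\Big)^{1/8},$$
*where $R$ ranges over products of $N$ intervals.*

**Remark 6.1.** Take $Y=(\theta_1,\dots,\theta_d)$, so that $N\le p(p+1)/2$. If $\log^9p=o(n)$, simultaneous intervals for all entries of $K$, calibrated from the normal law, have asymptotically their nominal posterior probability. No sparsity is needed. We do not claim that the exponents $9$ and $1/8$ are optimal.

## 7. Examples

**The centring cannot be dropped.** On the uncoloured complete graph, the posterior is Wishart with $\nu=m+p+1$ degrees of freedom. Thus $K_{11}$ is distributed as $\sigma\chi^2_\nu$, where $\sigma=(D_n^{-1})_{11}$. The corresponding entry of the joint posterior mode is $m\sigma$. It lies $(p+1)/\sqrt{2\nu}$ posterior standard deviations from the mean, so centring at the joint mode fails for a single entry unless $p^2=o(m)$.

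Nor does normality imply accuracy. If $D=I_p$ and $p\ge2n$, then $\operatorname{tr}D_n^{-1}\ge p-n$. Some diagonal entry of $K$ then has posterior mean at least $p/2$, whatever the true precision matrix.

**The restriction $\gamma\le2$ is sharp.** Take two isolated vertices of different colours and $D_n=2I_2$. The contrast $Y=K_{11}-K_{22}$ has characteristic function $(1+\xi^2)^{-1-m/2}$. For $0<\eta\le1$, the fourth central difference of $f_Y$ at zero, with step $\eta$, is
$$\frac1{2\pi}\int16\sin^4(\eta\xi/2)\,(1+\xi^2)^{-1-m/2}\,d\xi\ \ge\ c_m\eta^{m+1},\qquad c_m>0 .$$
A locally Lipschitz second derivative would make this $O(\eta^3)$. The conclusion of Theorem 3.1 therefore fails whenever $m<2$, which is exactly when $\gamma_m>2$.

## 8. Conclusion

The low-dimensional marginals of a coloured $G$-Wishart posterior are nearly normal for large samples, however large the model. The worst-case limit for joint normality is $n^{2/3}$ functionals, and rectangles allow exponentially many in a power of $n$. Within these ranges, approximating the posterior reduces to computing its first two moments.

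That computation, and the frequentist accuracy of the posterior mean, remain sensitive to the size and structure of the graph. Theorem 3.1 itself applies to any admissible self-concordant potential and may be useful for other constrained posteriors.

## 9. Appendix

We prove the theorems first and then the lemmas. Theorem 3.1 uses only Lemma 9.1, whose proof is independent of the other results. The letter $C$ denotes a finite constant that may change from line to line.

### Proof of Theorem 3.1

Lemma 9.1 covers potentials on $\mathbb R^d$ with Hessians bounded above and below. We reduce to that case. For $0<\lambda\le1$, consider the Moreau envelope
$$M_\lambda(x)=\min_{w\in\Omega}\Big\{U(w)+\frac{|x-w|^2}{2\lambda}\Big\}.$$
By admissibility, the minimizer exists and solves $w+\lambda\nabla U(w)=x$. It is a $C^2$ function of $x$, and $\nabla M_\lambda(x)=\nabla U(w)$. Hence $M_\lambda$ is $C^3$, and
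$$M_\lambda''(x)=\lambda^{-1}\big\{I-(I+\lambda U''(w))^{-1}\big\}.$$
Writing $\tilde h=(I+\lambda U''(w))^{-1}h$, we obtain
$$M_\lambda''[h,h]\ge U''(w)[\tilde h,\tilde h],\qquad M_\lambda'''[h_1,h_2,h_3]=U'''(w)[\tilde h_1,\tilde h_2,\tilde h_3].$$
Thus $M_\lambda(x)+\lambda|x|^2/2$ has property $S(A,c)$, and its Hessian lies between $\lambda I$ and $(\lambda+\lambda^{-1})I$. By Lemma 9.1, its marginal potential $W_\lambda$ is $C^3$ and has property $S(A,c)$. By Prékopa's theorem, $W_\lambda$ is strongly convex.

As $\lambda\downarrow0$, $M_\lambda$ increases pointwise to $U$, including where $U=\infty$. Since $e^{-U}$ is log-concave and integrable, $U(x)\ge a|x|-b$ for some $a>0$ and $b$. It follows that $M_\lambda(x)\ge a|x|-b-a^2/2$. Dominated convergence gives $W_\lambda\to W$ on $\Omega'$, and convexity makes the convergence locally uniform.

Fix $t$ and a unit vector $h$, and put $\psi(v)=W_\lambda''(t+vh)[h,h]$. Since $W_\lambda$ is $2$-self-concordant, $\psi^{-1/2}$ is $1$-Lipschitz. Therefore
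$$W_\lambda(t+\eta h)+W_\lambda(t-\eta h)-2W_\lambda(t)\ge\int_{-\eta}^{\eta}\frac{\eta-|v|}{(\psi(0)^{-1/2}+|v|)^2}\,dv .$$
The right side tends to infinity with $\psi(0)$. For $t$ in a compact subset of $\Omega'$ and small fixed $\eta$, the left side stays bounded as $\lambda\downarrow0$. So the Hessians $W_\lambda''$ are locally uniformly bounded, and by self-concordance so are the third derivatives.

By the Arzelà–Ascoli theorem, $W_\lambda\to W$ locally in $C^2$, and $W''$ is locally Lipschitz. The third derivatives converge as distributions. For fixed $h_1,\dots,h_r$, the left side of (2) is linear in the third derivative, while the right side converges locally uniformly. Hence (2) holds for $W$ almost everywhere. Taking a countable dense set of tuples $(h_i)$ completes the proof. ∎

### Proof of Theorem 3.2

Admissibility and the first bound are given by Lemma 9.2. For the second bound, take $K,K'\in P_{\mathcal G}$ with bases $(E_a)$ and $(E_i')$ as in (3). Given a matrix $P$, put
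$$\Phi=\sum_{a,i}P_{ai}\,E_a\otimes E_i' .$$
This matrix is symmetric and $\operatorname{tr}\Phi^2=\|P\|_F^2$. By (3),
$$\big(T_{U_n}(K)\otimes T_{U_n}(K')\big)[P,P,P]=\gamma_m^2\operatorname{tr}\Phi^3\le\gamma_m^2\|P\|_F^3 .$$
So $U_n$ has property $S(T_{U_n}(K'),\gamma_m^2)$ for each fixed $K'$.

Put $b=(1-\gamma_m/\sqrt2)^{-1}=(1-2/\sqrt m)^{-1}$. Lemma 9.3 gives
$$\|T_W(t)\otimes T_{U_n}(K')\|\le b\gamma_m^2\qquad\text{for all }t\text{ and }K'.$$
Now fix $t$ and exchange the two factors. The last inequality says that $U_n$ has property $S(T_W(t),b\gamma_m^2)$. A second application of Lemma 9.3 gives
$$\|T_W(t)\otimes T_W(t)\|\le b^2\gamma_m^2=\frac8{(\sqrt m-2)^2}.$$
The result follows from (1). ∎

### Proof of Theorem 4.1

Take $B_k$ large enough that the hypothesis implies $m>6$. Then combine Theorem 3.2 with Lemma 9.4(a), using $\gamma=\gamma_m$. ∎

### Proof of Theorem 5.1

Suppose that $m\ge32k^{3/2}$. Then $(\sqrt m-2)^2\ge0.4m$, and Theorem 3.2 gives
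$$\|T_W\|_F^2\le\tau:=20k^{3/2}/m\le5/8 .$$
By Lemmas 9.2 and 9.5, the Kullback–Leibler divergence is at most $2\tau/(4-\tau)\le12k^{3/2}/m$. Pinsker's inequality gives the total variation bound. If $m<32k^{3/2}$, that bound exceeds one. ∎

### Proof of Theorem 5.2

Sufficiency is Theorem 5.1. For necessity, pass to a subsequence on which $m/k^{3/2}$ is bounded, and then to one on which $k$ is bounded or tends to infinity.

If $k$ is bounded, so is $m$. On the uncoloured graph with $k$ isolated vertices, $K_{11}$ has a gamma law of bounded shape. The matching normal law gives the negative half-line a probability bounded away from zero.

If $k\to\infty$, let $r$ be the largest integer with $r(r+1)/2\le k$. Take an uncoloured complete graph on $r$ vertices, and add isolated vertices until there are $k$ parameters. With $D_n=I$, the complete block has the Wishart law with $\nu=m+r+1$ degrees of freedom. Along a further subsequence, $\nu/r^3\to c\in[0,\infty)$.

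The total variation distance between this Wishart law and the normal law with the same mean and covariance tends to $1$ if $c=0$ [Bubeck et al., 2016]. It tends to $\operatorname{erf}(1/(4\sqrt{3c}))>0$ if $c>0$ [Rácz and Richey, 2019]. ∎

### Proof of Theorem 6.1

Standardize the $Y_j$ to have mean zero and variance one. After replacing $Y$ by $(Y,-Y)$ and renaming its length $N$, it suffices to treat the sets $\{Y\le x\}$, with the inequality read coordinatewise. Put $\ell=1+\log(2N)$. We may assume that $\ell^9/m$ is smaller than a suitable absolute constant, since the theorem is otherwise trivial.

*Localization.* Draw $K$ from $\Pi$ and observe the process $y_s=sY+B_s'$, where $B'$ is an independent Brownian motion in $\mathbb R^N$. Given the observations up to time $s>0$, the potential of $K$ is
$$U_n(K)+|y_s-sY(K)|^2/(2s). \tag{4}$$
Let $M_s$, $\Gamma_s$ and $R_s$ be the conditional mean, covariance and third central moment tensor of $Y$. We use the standard equations of stochastic localization [Eldan, 2013; Klartag and Putterman, 2023]. For a Brownian motion $B$ in the filtration of the observations,
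$$dM_s=\Gamma_s\,dB_s,\qquad d\Gamma_s^{jl}=R_s[e_j,e_l,dB_s]-(\Gamma_s^2)^{jl}\,ds .$$
Since $Y$ is log-concave, $\Gamma_s\preceq I/s$. Moreover $M_s\to Y$ as $s\to\infty$.

Lemmas 9.2 and 9.4(b), applied to (4), show that every nonconstant linear combination of the $Y_j$ has conditional skewness at most $\kappa=C/\sqrt m$ in absolute value. By polarization,
$$|R_s[h_1,h_2,h_3]|\le\kappa\prod_{i=1}^3(h_i^t\Gamma_sh_i)^{1/2}.$$

Let $\rho$ be the first time that $\max_j\Gamma_s^{jj}$ reaches $2$. Either $\rho\le1/2$ or $\rho=\infty$. For $s\le\rho$,
$$\max_j\Gamma_s^{jj}\le v_s:=\min(2,1/s),\qquad \|\Gamma_s\|_{\rm op}\le\lambda_s:=\min(2N,1/s).$$
Consequently
$$|\Gamma_se_i|\le(v_s\lambda_s)^{1/2},\qquad |R_s[e_j,e_l,\cdot]|\le\kappa v_s\lambda_s^{1/2}. \tag{5}$$

The drift of $\Gamma^{jj}$ is nonpositive. Its martingale part has quadratic variation at most $4\kappa^2\ell$ up to time $\min(\rho,1)$. The exponential martingale inequality and the smallness of $\kappa\ell$ give
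$$P(\rho<\infty)\le N\exp\{-1/(8\kappa^2\ell)\}\le C\kappa^2\ell . \tag{6}$$

*Smoothing.* Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\eta>0$, put
$$g(y)=\chi\Big(\frac1\ell\log\sum_je^{\ell(y_j-x_j)/\eta}\Big).$$
Then $\mathbf 1\{y\le x-\eta\}\le g(y)\le\mathbf 1\{y\le x+\eta\}$.

The derivatives of $\log\sum_je^{y_j}$ are cumulants of a random coordinate vector. At each fixed order, the sum of their absolute values is therefore bounded by a constant. By the chain rule, for $1\le q\le4$,
$$\sum_{j_1,\dots,j_q}|\partial_{j_1\cdots j_q}g|\le C\ell^{q-1}\eta^{-q}. \tag{7}$$

*Comparison.* Define $F(M,\Gamma)=E\,g(M+\Gamma^{1/2}\xi)$, where $\xi$ is standard normal. Let subscripts denote derivatives in $M$. The derivative of $F$ in $\Gamma$, in a symmetric direction $H$, is $\frac12\sum F_{jl}H^{jl}$.

Apply Itô's formula to $F(M_s,\Gamma_s)$. If $\Gamma_s$ is singular, first add $\epsilon I$ and then let $\epsilon\downarrow0$. The two drift terms containing $\Gamma_s^2$ cancel. The remaining drift is
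$$\frac12\sum F_{ijl}\,d\langle M^i,\Gamma^{jl}\rangle+\frac18\sum F_{ijlq}\,d\langle\Gamma^{ij},\Gamma^{lq}\rangle .$$

The integrals of $v_s^{3/2}\lambda_s$ and $v_s^2\lambda_s$ over $(0,\infty)$ are at most $C\ell$. Stop at $\min(\rho,s)$, take expectations, and let $s\to\infty$. On $\{\rho=\infty\}$ we have $F(M_s,\Gamma_s)\to g(Y)$. From (5), (6) and (7),
$$|Eg(Y)-Eg(Z)|\le C\Big(\frac{\kappa\ell^3}{\eta^3}+\frac{\kappa^2\ell^4}{\eta^4}+\kappa^2\ell\Big).$$

Nazarov's inequality [Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1] states that a centred normal vector with unit variances satisfies
$$P(Z\le x+\eta)-P(Z\le x)\le C\eta\sqrt\ell .$$
Passing from $g$ to indicators thus adds an error of at most $C\eta\sqrt\ell$. The choice $\eta=(\kappa\ell^{5/2})^{1/4}$ bounds the total error by $C(\kappa^2\ell^9)^{1/8}$. ∎

### The lemmas

**Lemma 9.1.** *Let $U\in C^3(\mathbb R^d)$ satisfy $\lambda I\preceq U''\preceq\Lambda I$, with $\lambda>0$. Suppose that $U$ has property $S(A,c)$, where $A$ has a unit $u$ and $0<c|u|\le2$. Then its marginal potential $W$ is $C^3$ and has property $S(A,c)$.*

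*Proof.* We run the heat equation in the variables to be integrated out. For $x=(t,y)$ and $s\ge0$, set
$$U_s(t,y)=-\log E\exp\{-U(t,y+\sqrt s\,\xi)\},\qquad \xi\sim\mathcal N(0,I_{d-k}).$$

*Step 1: bounds on a finite time interval.* Self-concordance and the upper bound on $U''$ show that $U'''$ is bounded. Hence $e^{-U}$ and its derivatives of order at most three are bounded by $Ce^{-\lambda|x|^2/4}$. The $x$-derivatives of $U_s$ of order at most three are therefore continuous in $(s,x)$, including at $s=0$. For $s>0$ they can be differentiated arbitrarily often in $s$ and $y$, by differentiating the Gaussian kernel.

Fix $s_0<\infty$. Subscripts $h$, $h_i$ and $e$ will denote directional derivatives. Take expectations under the law of $w$ with density proportional to $\exp\{-U(t,y+w)-|w|^2/(2s)\}$. Then
$$(U_s)_{hh}=EU_{hh}-\operatorname{Var}U_h,$$
$$(U_s)_{hhh}=EU_{hhh}-3\operatorname{Cov}(U_{hh},U_h)+E(U_h-EU_h)^3 .$$
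This law is $1/s$-strongly log-concave, and $U_h$ is Lipschitz. So $U_s''$ and $U_s'''$ are bounded on $[0,s_0]\times\mathbb R^d$, and $|\nabla U_s(x)|\le C(1+|x|)$ there.

The function
$$U(t,y+w)+\frac{|w|^2}{2s}-\frac{\lambda|x|^2}{2(1+\lambda s)}$$
is jointly convex in $(x,w)$. Prékopa's theorem thus gives $U_s''\succeq\lambda(1+\lambda s_0)^{-1}I$.

*Step 2: the evolution of inequality (2).* In this step and the next, write $V=U_s$. It solves
$$\partial_sV=\tfrac12\Delta_yV-\tfrac12|\nabla_yV|^2 .$$
Define the operator
$$\mathcal D=\partial_s-\tfrac12\Delta_y+\nabla_yV\cdot\nabla_y ,$$
and let $e$ range over the coordinate directions of $y$. Differentiating the equation in constant directions gives
$$\mathcal DV_{h_1h_2}=-\sum_eV_{eh_1}V_{eh_2},$$
$$\mathcal DV_{h_1h_2h_3}=-\sum_e\big(V_{eh_1}V_{eh_2h_3}+V_{eh_2}V_{eh_1h_3}+V_{eh_3}V_{eh_1h_2}\big).$$

For $\mathbf h=(h_1,\dots,h_r)$ on the Euclidean sphere $\sum_i|h_i|^2=1$, put
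$$H=\sum_iV_{h_ih_i},\qquad Q=\sum_{i,j,l}A_{ijl}V_{h_ih_jh_l}-cH^{3/2}.$$
We must show that $Q\le0$. Define vectors $v^e,b^e\in\mathbb R^r$ by
$$v_i^e=V_{eh_i},\qquad b_i^e=\sum_{j,l}A_{ijl}V_{eh_jh_l}.$$
Since $u$ is a unit of $A$, we have $\partial_eH=u\cdot b^e$. The chain rule now gives
$$\mathcal DQ=\sum_e\Big\{-3\,v^e\cdot b^e+\frac32cH^{1/2}|v^e|^2+\frac38cH^{-1/2}(u\cdot b^e)^2\Big\}. \tag{8}$$

Suppose that $\mathbf h$ is a critical point of $Q$ on the sphere. As $Q$ is positively homogeneous of degree three, its gradient in $\mathbf h$ is $3Q\mathbf h$. Differentiating with respect to $h_i$ in the direction $e$, we find
$$b_i^e=cH^{1/2}v_i^e+Q\,(h_i\cdot e).$$
Substitute this in (8). The terms that do not contain $Q$ sum to
$$-\frac32cH^{1/2}\sum_e\Big\{|v^e|^2-\frac{c^2}4(u\cdot v^e)^2\Big\},$$
which is nonpositive because $c|u|\le2$. By Step 1, the quantities $Q$, $v^e$, $H$ and $H^{-1}$ are bounded. Hence there is a constant $L_1$ such that
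$$\mathcal DQ\le L_1Q \tag{9}$$
whenever $0<s\le s_0$, $Q>0$ and $\mathbf h$ is critical.

*Step 3: the maximum principle.* Put $\Psi(x)=1+|x|^2$. By Step 1, $\mathcal D\Psi\ge-L_2\Psi$ for some $L_2\ge0$. Choose $L_3>L_1+L_2$.

Suppose that $Q$ is positive somewhere. For small $\eta>0$, the function
$$G=e^{-L_3s}Q-\eta\Psi$$
then attains a positive maximum over $s\in[0,s_0]$, $x\in\mathbb R^d$ and the sphere. At this maximum $s>0$, since $Q\le0$ at $s=0$. Also $\mathbf h$ is critical for $Q$, and $\mathcal DG\ge0$.

On the other hand, $\eta\Psi<e^{-L_3s}Q$ at the maximum. By (9),
$$\mathcal DG\le(L_1-L_3)e^{-L_3s}Q+\eta L_2\Psi\le(L_1+L_2-L_3)e^{-L_3s}Q<0 .$$
This is a contradiction. So $U_s$ has property $S(A,c)$ for every $s\ge0$.

*Step 4: the limit.* As $s\to\infty$,
$$(2\pi s)^{(d-k)/2}e^{-U_s(t,0)}=\int e^{-U(t,y)-|y|^2/(2s)}\,dy\longrightarrow e^{-W(t)} .$$
By dominated convergence, the limit is $C^3$ and the derivatives in $t$ of order at most three converge as well. Apply (2) to $U_s$ with all $h_i\in\mathbb R^k\times\{0\}$, and pass to the limit. ∎

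**Lemma 9.2.** *Let $m>6$, and let $q$ be a nonnegative convex polynomial on $L$ of degree at most two. Give $K$ a density proportional to $e^{-U_n-q}$, and let $f$ be the density of $k$ linearly independent linear functionals of $K$. Then $f\in C^3(\mathbb R^k)$, its gradient is integrable, and $W=-\log f$ is admissible and $\gamma_m$-self-concordant.*

*Proof.* On $P_{\mathcal G}$, each derivative of $|K|^{m/2}$ of order at most three is $|K|^{m/2-3}$ times a polynomial. It therefore tends to zero at the boundary. So $e^{-U_n-q}$, extended by zero, is $C^3$ on $L$. Its derivatives up to order three decay exponentially, because $D_n$ is positive definite and $q\ge0$.

Choose linear coordinates $(t,y)$ in which $t$ consists of the given functionals. Differentiation under the integral shows that $f$ is $C^3$, has integrable gradient and vanishes at infinity. It is positive exactly on $\Omega'$, so $W$ tends to infinity at the boundary. Prékopa's theorem shows that $W$ is convex. Theorem 3.1, applied to $U_n+q$, gives the self-concordance inequality.

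It remains to show that $W''$ is positive definite. For $h\ne0$, the function $\psi(v)=W''(t+vh)[h,h]$ satisfies $|\psi'|\le\gamma_m\psi^{3/2}$. If it vanished at one point, Gronwall's inequality would make it vanish on the whole interval where $t+vh\in\Omega'$. Then $W$ would be affine on that interval. This is impossible, since $W$ tends to infinity at both ends. ∎

The next lemma removes the requirement that $A$ have a unit, at a small cost in the constant.

**Lemma 9.3.** *Let $U$ be admissible and $\gamma$-self-concordant with $\gamma<\sqrt2$, and suppose that its marginal potential $W$ is $C^3$. Let $A$ be any symmetric tensor and let $c_0>0$. If $U$ has property $S(A,c_0)$, then $W$ has property $S(A,c)$ with $c=c_0/(1-\gamma/\sqrt2)$.*

*Proof.* Adjoin an index $0$ and extend $A$ to a symmetric tensor $\tilde A$ by setting
$$\tilde A_{0jl}=\tfrac c2\,\mathbf 1\{j=l\},\qquad 0\le j,l\le r .$$
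Then $u=2e_0/c$ is a unit of $\tilde A$, and $c|u|=2$.

Take $h_0,\dots,h_r$ with $\sum_{i=0}^rU''[h_i,h_i]=1$, and put $a=U''[h_0,h_0]^{1/2}$. By polarization, the left side of (2) for $\tilde A$ is at most
$$c_0+\frac c2\Big(U'''[h_0,h_0,h_0]+3\sum_{j\ge1}U'''[h_0,h_j,h_j]\Big)\le c_0+\frac{c\gamma}2(3a-2a^3).$$
The maximum of $3a-2a^3$ on $[0,1]$ is $\sqrt2$, so this is at most $c$. Thus $U$ has property $S(\tilde A,c)$. Theorem 3.1 transfers that property to $W$, and we set $h_0=0$. ∎

**Lemma 9.4.** *Let $f=e^{-W}$ be a probability density on $\mathbb R^k$, with mean $\mu$ and covariance $\Sigma$, where $W$ is admissible and $\gamma$-self-concordant. There is a constant $C_k$, depending only on $k$, such that the following hold.*

*(a) If $z=\Sigma^{-1/2}(t-\mu)$ and $C_k\gamma(1+|z|)\le1$, then*
$$|\log f(t)-\log\phi(t;\mu,\Sigma)|\le C_k\gamma(1+|z|^3).$$

*(b) If $k=1$ and $C_1\gamma\le1$, the skewness of $f$ is at most $C_1\gamma$ in absolute value.*

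*Proof.* Both statements are affine invariant. We may assume that $W$ has its minimum at zero, that $W''(0)=I$, and that $\epsilon=\gamma/2\le1$.

For a unit vector $h$, the function $v\mapsto W''(vh)[h,h]^{-1/2}$ is $\epsilon$-Lipschitz. Put $\omega(v)=v-\log(1+v)$. Integrating twice gives
$$\epsilon^{-2}\omega(\epsilon|t|)\le W(t)-W(0)\le\epsilon^{-2}\omega(-\epsilon|t|).$$
The lower bound holds everywhere and is at least $\omega(|t|)$. The upper bound holds on the ball $|t|<1/\epsilon$. This ball lies in the domain, since $W$ is infinite at the boundary.

In particular, $|W(t)-W(0)-|t|^2/2|\le\epsilon|t|^3$ for $|t|\le1/(2\epsilon)$. Treating this smaller ball and its complement separately, we get, for all $t$,
$$\big|e^{-W(t)+W(0)}-e^{-|t|^2/2}\big|\le C\epsilon(1+|t|^3)e^{-\omega(|t|)}.$$
Integrate this against monomials of degree at most three. For small $\epsilon$, it follows that $W(0)=\frac k2\log(2\pi)+O_k(\epsilon)$, and that the moments of $f$ up to order three differ from the standard normal moments by $O_k(\epsilon)$. This proves (b).

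It also gives $\log|\Sigma|=O_k(\epsilon)$ and $|t|^2-|z|^2=O_k(\epsilon(1+|z|^2))$. Together with the expansion of $W$, these prove (a). ∎

The last lemma has no dependence on the dimension.

**Lemma 9.5.** *Let $f=e^{-W}$ be a $C^1$ probability density on $\mathbb R^k$, with integrable gradient, mean $\mu$ and covariance $\Sigma$. If $W$ is admissible and $\|T_W\|_F^2\le\tau<4$ throughout its domain, then*
$$\mathrm{KL}\big(f\,\|\,\mathcal N(\mu,\Sigma)\big)\le\frac{2\tau}{4-\tau}.$$

*Proof.* Put $G=W''$ and $|\nabla\varphi|_G^2=\nabla\varphi^tG^{-1}\nabla\varphi$. Expectations are taken under $f$. The inequality of Brascamp and Lieb [1976], on the convex domain of $W$, states that
$$\operatorname{Var}\varphi\le E|\nabla\varphi|_G^2 \tag{10}$$
for integrable, locally Lipschitz $\varphi$. We shall apply it to the entries of
$$F=G^{1/2}-G^{-1/2}.$$

At a given point, diagonalize $G$ and write its eigenvalues as $e^{2a_i}$. The divided-difference formula for the derivative of a matrix function gives
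$$(\partial_hF)_{ij}=\frac{\cosh((a_i+a_j)/2)}{\cosh((a_i-a_j)/2)}\,\big(G^{-1/2}(\partial_hG)G^{-1/2}\big)_{ij}.$$
The square of the first factor is at most $\max_i\cosh^2a_i\le1+\|F\|_F^2/4$. Summing over $h$ in a $G$-orthonormal basis yields
$$\sum_{i,j}|\nabla F_{ij}|_G^2\le\tau\big(1+\|F\|_F^2/4\big). \tag{11}$$

We first check integrability. Let $\varphi=(4+\|F\|_F^2)^{1/2}$ and $\varphi_b=\min(\varphi,b)$. By (11), $|\nabla\varphi_b|_G^2\le\tau\varphi_b^2/4$. Then (10) gives
$$(1-\tau/4)E\varphi_b^2\le(E\varphi_b)^2 .$$
By the Paley–Zygmund inequality, $P(\varphi\ge E\varphi_b/2)\ge(1-\tau/4)/4$. So $E\varphi_b$ is bounded in $b$, and hence $E\|F\|_F^2<\infty$.

Next we choose coordinates in which $EF=0$. An invertible linear change of coordinates replaces $G$ by $J^tGJ$. The function
$$J\longmapsto E\operatorname{tr}\big\{(J^tGJ)^{1/2}+(J^tGJ)^{-1/2}\big\}$$
is finite and continuous, and it tends to infinity as $\|J\|_{\rm op}+\|J^{-1}\|_{\rm op}\to\infty$. It therefore has a minimizer, which we take as our coordinate system. Its derivative at the identity, in a symmetric direction $H$, is $\operatorname{tr}(H\,EF)$. Thus $EF=0$.

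The hypothesis on $T_W$ is invariant, so (11) holds in these coordinates. Combining it with (10) gives $E\|F\|_F^2\le\tau(1+E\|F\|_F^2/4)$, that is,
$$E\|F\|_F^2\le\frac{4\tau}{4-\tau}.$$

Finally, $E\nabla W=-\int\nabla f=0$. The vector $\nabla W(t)-(t-\mu)$ therefore has mean zero, and its Jacobian is $G-I$. The Gaussian logarithmic Sobolev inequality [Gross, 1975], followed by (10) for each component, gives
$$\mathrm{KL}\big(f\,\|\,\mathcal N(\mu,I)\big)\le\tfrac12E|\nabla W-(t-\mu)|^2\le\tfrac12E\operatorname{tr}\{(G-I)G^{-1}(G-I)\}=\tfrac12E\|F\|_F^2 .$$
Among normal laws, $\mathcal N(\mu,\Sigma)$ minimizes the divergence on the left. This proves the lemma. ∎
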